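# Exact Barker Dynamics from a Shared Minibatch

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient Barker dynamics (SGBD) moves by choosing $d$ random signs from one minibatch. Its noise tolerance has been studied one sign at a time. However, sharing the minibatch makes the signs dependent, whereas those of the Barker proposal are independent. We ask how much data is needed to reproduce their joint law exactly. Suppose that single-observation gradients, scaled by the step, have norm at most $D$ and an unknown covariance with largest eigenvalue $\lambda$. We construct an exact sampler that uses $O(\lambda\log^2(2d)+D\sqrt d\log(2d))$ observations on average, with no further assumption on the noise. When the scaled gradient has entries in $[-1,1]$, we prove a lower bound of order $\lambda+D\sqrt d$ at every noise distribution, and show that a factor $\log d$ can be unavoidable. By contrast, an exact Langevin move always needs order $D^2$ observations or more, however small the noise variance is.

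## 1 INTRODUCTION

The Barker proposal (Livingstone and Zanella, 2022) uses the gradient of the log-target only to choose the sign of each coordinate's increment. Mauri and Zanella (2024) replaced this gradient by a minibatch estimate. For Gaussian noise, they approximately corrected the law of each sign and found a noise level beyond which no unbiased correction exists. They observed that stochastic gradient Langevin dynamics (Welling and Teh, 2011) has a similar tolerance, and left open a theoretical comparison under other kinds of noise.

These statements concern a single coordinate. The noise in different coordinates is usually correlated, so correcting each sign leaves the law of the move incorrect. Mensch et al. (2026) meet the same obstacle for a related lattice scheme, where the off-diagonal entries of the covariance remain biased. We therefore ask how many observations are needed to produce all the signs with exactly the right joint law, and whether an exact Langevin move costs the same.

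A single exact sign can be obtained from a Bernoulli factory (Gonçalves et al., 2017; Dughmi et al., 2017; Stumpf-Fétizon and Gonçalves, 2025). We show that running any such factory separately for each coordinate costs at least a constant times the *trace* of the noise covariance. For Gaussian moves, Chen et al. (2026a) obtain high accuracy from stochastic gradients, at a cost governed by the squared norm of the noise, which is again a trace-type quantity. Chen et al. (2026b) correct a random perturbation of a Gaussian towards a Gaussian with unknown mean, as part of an approximate sampler with exact gradients.

Our sampler has no error, and its variance term is the *largest eigenvalue* of the covariance, up to logarithms. This can improve on every coordinatewise factory, and on every exact Langevin sampler, by a factor of order $d/\log^2d$. The result concerns the number of gradient evaluations. Its constants are universal but far too large for direct use.

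Section 2 fixes the setting. Section 3.1 gives the lower bounds, and Sections 3.2–3.4 build the sampler, ending with the main result, Theorem 1. Section 4 works out an example and Section 5 discusses what remains open. All proofs are in the supplement.

## 2 BACKGROUND

Let the target be proportional to $\exp(g(\theta))$ on $\mathbb R^d$, with $g=\sum_{i=1}^Ng_i$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\phi,\Phi$ for the standard normal density and distribution function.

### 2.1 The joint law of the Barker signs

Put $p(\delta,z)=(1+e^{-z\delta})^{-1}$. Given increments $w\in\mathbb R^d$, the unadjusted Barker scheme moves $\theta_j$ to $\theta_j+B_jw_j$, where $B\in\{-1,1\}^d$ has law
$$q_\mu(b)=\prod_{j=1}^dp(\mu_j,b_j),\qquad \mu_j=w_j\,\partial_jg(\theta).$$
We condition on $\theta$ and $w$. A *draw* is the vector $X=N\operatorname{diag}(w)\nabla g_I(\theta)$, with $I$ uniform on $\{1,\dots,N\}$. It has mean $\mu$. Denote its law by $P$ and its covariance by $\Sigma$, and put $\lambda=\|\Sigma\|$.

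For a batch of $n$ draws, the tolerance of Mauri and Zanella (2024) reads $n\ge\pi\Sigma_{jj}/8$, and its Langevin counterpart reads $n\ge\Sigma_{jj}/4$. To see what these conditions miss, take $\mu=0$, $w_1=w_2$ and $X_1=X_2$. SGBD then uses the same estimate $\hat p$ for both signs, so $\mathbb E[B_1B_2]=\mathbb E[(2\hat p-1)^2]$. This is positive unless $\hat p\equiv1/2$, while the correct value is zero.

### 2.2 Exact samplers

**Condition 1 (Bounded draws).** $|X|\le D$ for a known $D>0$.

**Definition 1 (Exact sampler).** A *sampler* knows only $d$ and $D$. It requests independent draws, may use its own randomness, and stops after an almost surely finite number $T$ of draws. It is an *exact Barker sampler* if its output has law $q_\mu$ for every law $P$ satisfying Condition 1. It is an *exact Langevin sampler* if the same holds with $\mathcal N(\mu/2,I_d)$ in place of $q_\mu$.

When all $w_j=\sigma$, multiplying a $\mathcal N(\mu/2,I_d)$ vector by $\sigma$ gives the unadjusted Langevin increment. Exact samplers therefore reproduce the full-gradient chains, including their discretisation error. We count draws and treat arithmetic as free.

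## 3 EXACT STOCHASTIC GRADIENT BARKER DYNAMICS

### 3.1 Lower bounds

We first determine what any exact sampler must pay.

**Proposition 1 (Cost of a Barker move).** *Every exact Barker sampler satisfies the following.*

*(i) At every $P$ satisfying Condition 1 with $\max_j|\mu_j|\le1$,*
$$\mathbb E_PT\ge\max\{\lambda/6,\ D\sqrt d/4\}.$$

*(ii) If $P$ is uniform on $\{-L,L\}^d$ and $D=L\sqrt d$, then $\mathbb E_PT\ge c\lambda\log d$ for a universal $c>0$.*

Applying (i) in dimension one shows that $d$ exact flips, each using its own draws, cost at least $\operatorname{tr}(\Sigma)/6$. The Langevin move meets a stronger obstruction.

**Proposition 2 (Cost of a Langevin move).** *Every exact Langevin sampler has $\mathbb E_PT\ge D^2/23$ at every $P$ satisfying Condition 1.*

**Remark 1.** Proposition 2 comes from the far tails of the Gaussian, and we claim no such bound when a small total variation error is allowed. This suggests our strategy: sample exactly from a truncated Gaussian, and extract the signs in a way that the truncation does not affect.

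### 3.2 An exact rotation driven by single observations

We work on a set of $m\le d$ coordinates, to which all vectors are restricted. Let $\varepsilon\le1/400$ be a small universal constant, fixed in Section A.4. Take a *level* $\rho\ge2D\sqrt m/\varepsilon$ and a centre $\hat\mu$ with $|\hat\mu|\le D$. Set
$$R=100\sqrt m,\qquad a=(X-\hat\mu)/\rho,\qquad \beta=\mu-\hat\mu=\rho\,\mathbb Ea .$$
Then $|a|\le\varepsilon/\sqrt m$, and so $|a|R\le1/4$.

A *batch* is a Poisson process $(t_i)$ of rate $\rho$ on $[0,2]$, marked with independent copies $a_i$ of $a$. It is *good* if
$$\Big|\sum_ia_i\Big|\le R/32,\qquad \Big\|\sum_ia_ia_i^\top\Big\|\le1/32 .$$

For $\xi\sim\mathcal N(0,I_m)$ and $|y|<R$, define
$$\chi(y)=\Pr(|y|^2+|\xi|^2<R^2),\qquad \nu(y)=e^{-|y|^2/2}\chi(y),\qquad \gamma_\beta(dy)\propto e^{\langle\beta,y\rangle}\nu(y)\,dy .$$
Thus $\gamma_\beta$ is the first marginal of $\mathcal N((\beta,0),I_{2m})$ conditioned on the open ball $\mathcal B\subset\mathbb R^{2m}$ of radius $R$. The function $\chi$ decreases with $|y|$. By Markov's inequality, $\chi(y)\ge1/2$ for $|y|\le R/2$.

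For $\alpha\in\mathbb R^{2m}$ with $0<|\alpha|R\le1/4$, split $\mathcal B$ into the chords $\{\zeta_\perp+s\alpha/|\alpha|:|s|<r\}$, where $\zeta_\perp\perp\alpha$ and $r^2=R^2-|\zeta_\perp|^2$. The *kick* $K_\alpha$ moves $s$ along its chord to the solution $s'\in(-r,r)$ of
$$\Phi(s')-|\alpha|\phi(s')\equiv\Phi(s)\pmod{\Phi(r)-\Phi(-r)}.\tag{1}$$
There is exactly one solution, except for at most one point on each chord, which is left in place. Let $K_0$ be the identity.

A *rotation* is the following random map $F$ on $\{|y|<R\}$.

1. Draw a batch and independent $\xi_1,\xi_2,\ldots\sim\mathcal N(0,I_m)$. Start from the first pair $(y,\xi_j)$ that lies in $\mathcal B$.
2. For each $t_i\le\pi/2$, in order, apply $K_{\alpha_i}$ with $\alpha_i=(-a_i\sin t_i,\ a_i\cos t_i)$.
3. Let $F(y)$ be the last $m$ coordinates of the result.

This is a quarter period of Gaussian Hamiltonian dynamics, viewed in a rotating frame. We borrow the idea of replacing a force by velocity jumps while keeping exact invariance from piecewise deterministic samplers (Bierkens et al., 2019; Monmarché et al., 2020). The kicks (1) are designed so that, in addition, the map usually contracts. The observable event on which we prove this is called *regularity*, and is defined in Section A.3.

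**Proposition 3 (Rotation).** *A rotation preserves $\gamma_\beta$. If it is regular, then for all $|y|,|y'|\le R/2$,*
$$|F(y)|\le R/4,\qquad |F(y)-F(y')|\le|y-y'|/4 .$$

### 3.3 Coalescence

We add one move that brings all points within radius $R/2$, and one that merges nearby points. Both use the Poisson auxiliary variables of Zhang and De Sa (2019).

Given a batch, points $|y|,|y'|<R$ and $c>0$, let $J$ contain each index $i$ independently with probability $(1+\langle a_i,y\rangle)/2$. Put
$$A(y,y',c)=\mathbb E_J\Big[\frac{c\Lambda}{1+c\Lambda}\Big],\qquad \Lambda=\prod_{i\in J}\frac{1+\langle a_i,y'\rangle}{1+\langle a_i,y\rangle}.$$
The expectation is over $J$ alone, so it requires no further data. Each move uses one batch and one uniform variable $U$, common to all starting points. It replaces $y$ by $y'$ when $U\le A(y,y',c)$.

- *Radial move.* Take $y'=y/2$ if $R/2<|y|<R$, and $y'=2y$ if $R/4<|y|<R/2$. Use $c=(|y'|/|y|)^m\nu(y')/\nu(y)$. Other points stay in place.
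- *Cell move* (after Neal, 2002). Take a uniformly shifted grid of mesh $1/(R\sqrt m)$ and one uniform relative position within a cell. Let $y'$ be the point at that position in the cell of $y$. Use $c=\nu(y')/\nu(y)$, and reject if $|y'|\ge R$.

A *sweep* consists of a radial move, then $k=\lceil\log_4(2\cdot10^4m^{5/2})\rceil$ rotations, then a cell move, all independent. The next condition affects only the cost.

**Condition 2 (Adequate level and centre).** $\|\rho\,\mathbb E[aa^\top]\|\le\varepsilon$ and $|\beta|^2\le\varepsilon m$.

**Proposition 4 (Coalescence).** *A sweep preserves $\gamma_\beta$. There is an observable event on which the sweep is a constant map; we then call the sweep* certified. *Under Condition 2, this event has probability at least $1/25$.*

### 3.4 The exact sampler

Coupling from the past (Propp and Wilson, 1996) would now give a sample from $\gamma_\beta$. However, Condition 2 cannot be checked, and abandoning a slow run would introduce bias (Fill, 1998). We instead use the geometric representation of the invariant law (Murdoch and Green, 1998; Wilson, 2000), in a form that takes four sweeps on average and can fail without causing bias.

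> **Algorithm 1: One attempt on $m$ coordinates at level $\rho$**
>
> 1. Let $\hat\mu$ be the mean of $\lfloor\rho\rfloor$ draws, or $0$ if $\rho<1$.
> 2. Draw $M\ge0$ with $\Pr(M=j)=4/((j+1)(j+2)(j+3))$. Generate $M+3$ sweeps. Fail unless exactly three are certified.
> 3. Take the constant value of the first certified sweep and pass it through the $M$ uncertified sweeps. Call the result $Y$.
> 4. Fail if $\sum_j\max(Y_j^2,1)>R^2/4$. Otherwise continue with probability $1/(2\chi(Y))$, and fail with the remaining probability.
> 5. Independently for each $j$ with $|Y_j|<1$, set $B_j=\operatorname{sign}Y_j$ with probability $e^{(Y_j^2-1)/2}p(\hat\mu_j,\operatorname{sign}Y_j)$.
> 6. If at least $m/24$ signs were set, return them. Otherwise fail.

> **Algorithm 2: Exact SGBD signs**
>
> While $m>0$ coordinates have no sign, run Algorithm 1 on them at the levels $\rho_i=(1+10^{-5})^i\,2D\sqrt m/\varepsilon$, for $i=0,1,\ldots$, until an attempt succeeds. Record the signs it returns.

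**Theorem 1 (Exactness and cost).** *Algorithm 2 is an exact Barker sampler. There is a universal $C$ such that, under Condition 1,*
$$\mathbb E_PT\le C\log(2d)\,\big(\lambda\log(2d)+D\sqrt d\big).$$

The algorithm is not given $\lambda$. By Proposition 1, it is optimal within a factor $O(\log^2(2d))$ at every $P$ with $\max_j|\mu_j|\le1$. For the noise in Proposition 1(ii), it is optimal within $O(\log(2d))$. In fixed dimension, an exact Barker move at such a $P$ thus costs $\Theta(\lambda+D)$, while an exact Langevin move costs $\Omega(D^2)$.

## 4 EXAMPLE: LOGISTIC REGRESSION

Consider logistic regression with a flat prior and covariates $x_i\in[-1,1]^d$ satisfying $N^{-1}\sum_ix_ix_i^\top\preceq2I_d$. Each $\nabla g_i$ is $x_i$ times a residual in $[-1,1]$. Computing the residual takes order $d$ operations, so one partial derivative costs about as much as a whole draw.

Take $w_j=\sigma$ and write $s=\sigma N$. Then we may take $D=s\sqrt d$, and $\lambda\le2s^2$. Suppose that $\max_j|\mu_j|\le1$ and that each $\Sigma_{jj}$ is of order $s^2$.

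| Method | Expected draws per move |
|---|---|
| Any exact Langevin sampler | $\Omega(s^2d)$ |
| Exact Barker flips with separate draws | $\Omega(s^2d)$ |
| Algorithm 2 | $O(s^2\log^2(2d)+sd\log(2d))$ |

For $s\ge d$, the gain is of order $d/\log^2(2d)$. Up to logarithms, the entire exact move then needs the batch size, of order $s^2$, that the Gaussian analysis requires for one coordinate. The comparison is relevant when these costs are below $N$, the cost of reading the whole dataset.

## 5 CONCLUSION

The Barker move can be recovered exactly from bounded stochastic gradients whose noise is skewed, correlated and of unknown covariance. Its cost is governed by $\lambda+D\sqrt d$, while that of an exact Langevin move is at least of order $D^2$. Although the two schemes have similar Gaussian noise tolerances, they differ once the noise law is unknown.

Three questions remain: whether the logarithm contributed by the $k$ rotations can be removed, whether a version with practical constants exists, and what replaces $D$ for unbounded gradients.

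---

# Supplementary Materials

## A PROOFS AND ADDITIONAL LEMMAS

We use the standard consequence of Wald's identity (Wald, 1947) and data processing: if $\mathbb E_PT$ and $\mathrm{KL}(P\|Q)$ are finite, then
$$\mathrm{KL}(\text{output under }P\,\|\,\text{output under }Q)\le\mathbb E_PT\cdot\mathrm{KL}(P\|Q).\tag{2}$$
In the lower bounds we may assume $\mathbb E_PT<\infty$.

### A.1 Proof of Proposition 1

**Part (i).** Suppose $\lambda>0$, and let $v$ be a unit eigenvector of $\Sigma$ for $\lambda$. For small $u$, the law $Q(dx)=(1+u\langle v,x-\mu\rangle)P(dx)$ has mean $\mu+u\lambda v$. Moreover,
$$\mathrm{KL}(P\|Q)=\tfrac12u^2\lambda+O(u^3),\qquad \mathrm{KL}(q_\mu\|q_{\mu+u\lambda v})=\tfrac12u^2\lambda^2\sum_jv_j^2\,p(\mu_j,1)p(\mu_j,-1)+O(u^3).$$
Since $p(\mu_j,1)p(\mu_j,-1)\ge1/6$, inequality (2) gives $\mathbb E_PT\ge\lambda/6$.

Now fix $b$ and $|x|\le D$, and replace each draw by $x$ independently with probability $u$. The output is unchanged if none of the first $T$ draws is replaced. Hence
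$$q_{\mu+u(x-\mu)}(b)\ge\mathbb E_P[(1-u)^T;B=b]\ge q_\mu(b)-u\,\mathbb E_P[T;B=b].$$
Let $S(b)=\nabla_\mu\log q_\mu(b)$. Letting $u\downarrow0$ gives
$$\mathbb E_P[T;B=b]\ge q_\mu(b)\langle\mu-x,S(b)\rangle .$$
Choose $x=-DS(b)/|S(b)|$ and sum over $b$. The score has mean zero and $|S_j(b)|\ge1/(1+e)>1/4$, so $\mathbb E_PT\ge D\sqrt d/4$.

**Part (ii).** Here $\lambda=L^2$. Part (i) covers bounded $d$, and it covers $L\le1$ because $D\sqrt d=Ld$. So let $L\ge1$ and let $d$ be large. We use priors with matching moments, as in Cai and Low (2011). Let $r$ be the largest odd integer not exceeding $(\log d)/20$, and put
$$l=100^{r+1},\qquad n=\lfloor10^{-6}rL^2\rfloor,\qquad t=n/L^2 .$$
It suffices to rule out $\mathbb E_PT\le n/10$. All $o(1)$ terms below are uniform in $L$.

*Two priors.* Let $x_i=(2i-r)/r$ for $0\le i\le r$. Let $\omega_+$ and $\omega_-$ be the laws of $x_I$, where $I\sim\mathrm{Bin}(r,1/2)$ is conditioned to be even and odd respectively. In terms of divided differences,
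$$\Big|\int f\,d(\omega_+-\omega_-)\Big|=2\,r!\,r^{-r}\,\big|f[x_0,\dots,x_r]\big| .$$
In particular, the moments of order below $r$ agree. Now take
$$f(x)=\tanh(x/2)=\sum_{j\ge0}\frac{4x}{x^2+(2j+1)^2\pi^2}.$$
By partial fractions, the divided difference of $x/(x^2+z^2)$ is $(-1)^{(r-1)/2}\prod_{x_i>0}(z^2+x_i^2)^{-1}$. Its sign does not depend on $z$. Keeping only $j=0$ gives
$$\Big|\int f\,d(\omega_+-\omega_-)\Big|\ge8e^{-r}(\pi^2+1)^{-(r+1)/2}\ge9^{-r}.\tag{3}$$

For a set $J$ of $l$ coordinates, define $\mathbb P^J_\pm$ as follows. Draw $\mu_j\sim\omega_\pm$ independently for $j\in J$, and put $\mu_j=0$ elsewhere. Then run the sampler on the product law on $\{-L,L\}^d$ with mean $\mu$.

*The outputs distinguish the priors.* By exactness, the signs $(B_j)_{j\in J}$ are independent with mean $\int f\,d\omega_\pm$. Consider the test that picks the mean closer to their average. By (3) and Chebyshev's inequality, it errs with probability at most $4\cdot81^r/l\le0.04$ under either prior.

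*The first $n$ draws do not.* For one coordinate, let $\ell_x$ be the likelihood ratio of $n$ draws with mean $x$ against mean $0$. Then
$$\mathbb E_P[\ell_x\ell_{x'}]=(1+xx'/L^2)^n .$$
Put $\ell_\pm=\int\ell_x\,\omega_\pm(dx)$. Expanding the power gives $\mathbb E_P\ell_+^2\le e^t$ and
$$\tfrac14\,\mathbb E_P(\ell_+-\ell_-)^2\le\sum_{j\ge r}t^j/j!\le(et/r)^r\le600^{-2r}.$$
So the laws of the first $n$ draws under $\mathbb P^J_+$ and $\mathbb P^J_-$ are within $l\,600^{-r}=o(1)$ in total variation.

*The sampler stops early for some $J$.* Let $J,J'$ be independent uniform sets of size $l$. For the first $n$ draws, the likelihood ratio of $\mathbb E_J\mathbb P^J_+$ against $P$ has second moment at most
$$\mathbb E\,e^{t|J\cap J'|}\le(1+e^tl/d)^l\le\exp(10^4d^{-1/2})=1+o(1).$$
If $\mathbb E_PT\le n/10$, then $T\le n$ has probability at least $0.9$ under $P$. Hence $\mathbb P^J_+(T\le n)\ge0.85$ for some $J$.

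For this $J$, consider the event that $T\le n$ and the test picks $+$. It has $\mathbb P^J_+$-probability at least $0.81$ and $\mathbb P^J_-$-probability at most $0.04$. It depends only on the first $n$ draws and the sampler's own randomness, which contradicts the total variation bound. ∎

### A.2 Proof of Proposition 2

Choose $|x|=D$ with $|x-\mu|\ge D$. Let $Q$ be the equal mixture of $P$ and the point mass at $x$, so that $\mathrm{KL}(P\|Q)\le\log2$. The means of the two Gaussian outputs differ by $(x-\mu)/4$, so their divergence is at least $D^2/32$. By (2), $\mathbb E_PT\ge D^2/(32\log2)\ge D^2/23$. ∎

### A.3 Proof of Proposition 3

We first describe a kick that does not wrap around its chord. Write $\kappa=|\alpha|\le1/(4R)$.

**Lemma 1.** *For $|s|\le R$, the equation $\Phi(s+h)-\Phi(s)=\kappa\phi(s+h)$ has a unique positive solution $h(s)$. It satisfies*
$$h\le2\kappa,\qquad -4\kappa^2\le h'\le0,\qquad |h(0)-\kappa|\le\kappa^3/2 .$$

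*Proof.* Dividing by $\phi(s+h)$, the equation becomes
$$H(s,h):=\int_0^he^{(s+h)x-x^2/2}\,dx=\kappa .$$
We have $0\le\partial_sH\le hH$ and $\partial_hH=e^{sh+h^2/2}+\partial_sH\ge e^{sh}$. Also $H(s,2\kappa)\ge2\kappa e^{-1/2}>\kappa$. This gives existence, uniqueness and $h\le2\kappa$. Implicit differentiation gives $0\le-h'\le2\kappa^2e^{1/2}\le4\kappa^2$. Finally, $h\le H(0,h)\le he^{h^2/2}$ gives $\kappa e^{-\kappa^2/2}\le h(0)\le\kappa$. ∎

Extend $h$ continuously by constants outside $[-R,R]$. Define the *free kick* on $\mathbb R^{2m}$ by
$$\tilde K_\alpha\zeta=\zeta+h(s)\,\alpha/\kappa,\qquad s=\langle\zeta,\alpha\rangle/\kappa ,$$
with $\tilde K_0$ the identity. By (1), it agrees with $K_\alpha$ whenever both $\zeta$ and $\tilde K_\alpha\zeta$ lie in $\mathcal B$. Lemma 1 gives
$$\tilde K_\alpha\zeta-\tilde K_\alpha\zeta'=(I-c\,\alpha\alpha^\top)(\zeta-\zeta')\quad\text{for some }c=c(\zeta,\zeta')\in[0,4].\tag{4}$$
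Since $sh(s)\le sh(0)$, it also gives, for $|\zeta|\le R$,
$$|\tilde K_\alpha\zeta|^2-|\zeta|^2=2sh(s)+h(s)^2\le2\langle\zeta,\alpha\rangle+5|\alpha|^2.\tag{5}$$

Let $z_t$, for $0\le t\le\pi/2$, be the image of the origin under the free kicks up to time $t$. The rotation is **regular** if its batch is good, $|\xi_1|\le R/16$, and $\sup_t|z_t|\le R/16$.

We can now prove the proposition.

**Invariance.** The left side of (1) has derivative $(1+\kappa s')\phi(s')>0$. Its total increase over the chord is $\Phi(r)-\Phi(-r)$. Hence the kick transports the density $\phi(s)$ on the chord to $(1+\kappa s)\phi(s)$.

Let $\beta_t=(\beta\cos t,\beta\sin t)$, and let $\Gamma_t$ be the law on $\mathcal B$ with density proportional to $\exp(-|\zeta|^2/2+\langle\beta_t,\zeta\rangle)$. By rotational symmetry, its normalising constant does not depend on $t$. Therefore
$$\partial_t\Gamma_t=\langle\dot\beta_t,\zeta\rangle\,\Gamma_t .$$
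Whatever the values of $a$ and $\beta$, the vector $\alpha=(-a\sin t,a\cos t)$ is orthogonal to $\beta_t$. The unknown tilt is thus constant along every chord, and $K_\alpha$ transports $\Gamma_t$ to $(1+\langle\alpha,\zeta\rangle)\Gamma_t$.

Let $\mathcal K_t$ be the Markov kernel of a random kick at time $t$. Since $\rho\,\mathbb E\alpha=\dot\beta_t$, we obtain
$$\partial_t\Gamma_t=\rho\,(\Gamma_t\mathcal K_t-\Gamma_t).$$
This is the forward equation of the kicked process. Its solution is unique by Grönwall's inequality in total variation. If $y\sim\gamma_\beta$, step 1 of the rotation produces $\Gamma_0$, so step 2 produces $\Gamma_{\pi/2}$. The second marginal of $\Gamma_{\pi/2}$ is $\gamma_\beta$.

**Contraction.** Assume regularity and $|y|,|y'|\le R/2$. Both points use $\xi_1$. Free kicks are non-expansive by (4), so the free trajectories from $(y,\xi_1)$ and $(y',\xi_1)$ stay within $9R/16$ of $z_t$. They therefore remain in $\mathcal B$ and coincide with the true trajectories.

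Their differences satisfy $\Delta_0=(y-y',0)$ and
$$\Delta_i=\Delta_{i-1}-x_iv_i,\qquad v_i=\sqrt{c_i}\,\alpha_i,\qquad x_i=\langle v_i,\Delta_{i-1}\rangle ,$$
with $c_i\in[0,4]$. Because $\langle\alpha_i,(u,u')\rangle^2\le\langle a_i,u\rangle^2+\langle a_i,u'\rangle^2$, goodness gives $\|\sum_iv_iv_i^\top\|\le1/8$. Also
$$|\Delta_i|^2=|\Delta_{i-1}|^2-(2-|v_i|^2)x_i^2\le|\Delta_{i-1}|^2-x_i^2 .$$
Writing $\Delta$ for the final difference, we get
$$|\Delta-\Delta_0|^2\le\tfrac18\sum_ix_i^2\le\tfrac18\big(|\Delta_0|^2-|\Delta|^2\big)\le\tfrac14\,|\Delta_0|\,|\Delta-\Delta_0| .$$
The last $m$ coordinates of $\Delta_0$ vanish, so $|F(y)-F(y')|\le|y-y'|/4$. Finally, $|F(0)|\le|z_{\pi/2}|+|\xi_1|\le R/8$, and hence $|F(y)|\le R/4$. ∎

### A.4 Proof of Proposition 4

We need two lemmas.

**Lemma 2.** *Let $\bar A$ be the expectation of $A$ over the batch. Then*
$$\bar A(y,y',c)=c\,e^{\langle\beta,y'-y\rangle}\,\bar A(y',y,1/c).\tag{6}$$
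*If the batch is good and $|y'-y|\le R/2$, then*
$$\Big|\log\frac{A}{1-A}-\log c\Big|\le\frac{R\,|y'-y|}{32}.\tag{7}$$

*Proof.* Let $P_a$ be the law of $a$. The marks retained in $J$ form a Poisson process of intensity $\rho(1+\langle a,y\rangle)P_a(da)$. Relative to intensity $\rho P_a$, its law has density $e^{-\langle\beta,y\rangle}W(y)$, where $W(y)=\prod_i(1+\langle a_i,y\rangle)$. Writing $\mathbb E_0$ for expectation under intensity $\rho P_a$,
$$\bar A(y,y',c)=e^{-\langle\beta,y\rangle}\,\mathbb E_0\Big[\frac{c\,W(y)W(y')}{W(y)+c\,W(y')}\Big].$$
This implies (6).

Jensen's inequality for $x/(1+x)$, applied to both $A$ and $1-A$, gives
$$c/\mathbb E_J\Lambda^{-1}\le A/(1-A)\le c\,\mathbb E_J\Lambda .$$
With $x_i=\langle a_i,y'-y\rangle$, direct calculation gives
$$\mathbb E_J\Lambda=\prod_i\Big(1+\frac{x_i}2\Big),\qquad \mathbb E_J\Lambda^{-1}=\prod_i\Big(1-\frac{x_i}2+\frac{x_i^2}{2(1+\langle a_i,y'\rangle)}\Big).$$
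Both products are at most $\exp(\frac12|\sum_ix_i|+\frac23\sum_ix_i^2)$. Goodness now gives (7). ∎

**Lemma 3.** *If $\varepsilon$ is a small enough universal constant and Condition 2 holds, then with probability at least $0.9$ all batches of a sweep are good and all its rotations are regular.*

*Proof.* For a batch, $\mathbb E\exp(\sum_if(a_i))=\exp(2\rho\,\mathbb E[e^{f(a)}-1])$. Also $e^f-1\le f+f^2$ when $|f|\le1$. For a unit vector $v$, take first $f=m\langle a,v\rangle^2/\varepsilon^2$ and then $f=\langle a,v\rangle\sqrt{m/\varepsilon}$. Markov's inequality gives
$$\Pr\Big(\sum_i\langle a_i,v\rangle^2>\tfrac1{64}\Big)\le e^{-(1/64-4\varepsilon)m/\varepsilon^2},\qquad \Pr\Big(\sum_i\langle a_i,v\rangle>\tfrac R{64}\Big)\le e^{4m-m/\sqrt\varepsilon}.$$
Take a $1/4$-net of the unit sphere with at most $9^m$ points. Each norm in the definition of goodness is at most twice the corresponding maximum over the net. For small $\varepsilon$, a batch is therefore bad with probability at most $1/(200m)$, for every $m$.

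Next, let $\tau$ be the first time at which $|z_t|>R/16$, and put
$$Z=\sum_{t_i\le\tau\wedge\pi/2}\langle z_{t_i-},\alpha_i\rangle .$$
Its compensator is at most $2|\beta|R/16\le m$. Its martingale part has variance at most $2\varepsilon(R/16)^2\le79\varepsilon m$. On a good batch $\sum_i|\alpha_i|^2\le m/32$. If also $\tau\le\pi/2$, then (5) gives
$$39m<|z_\tau|^2\le2Z+5m/32 ,$$
so the martingale part exceeds $18m$. By Chebyshev's inequality, this has probability at most $\varepsilon/m$.

Chebyshev's inequality also gives $\Pr(|\xi_1|>R/16)\le2/(38^2m)$. Since $k\le8m$ and there are at most $10m$ batches, the total failure probability is at most $0.05+8\varepsilon+16/38^2<0.1$. ∎

We can now prove the proposition.

**Invariance.** The radial proposal is an involution with Jacobian $(|y'|/|y|)^m$. The cell proposal is symmetric given the grid. By (6), both moves are reversible for $\gamma_\beta$. Together with Proposition 3, this shows that a sweep preserves $\gamma_\beta$.

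**Certification.** Let $y^*$ be the image of $0$ just before the cell move. Declare the sweep certified if:

1. all batches are good and all rotations are regular;
2. the radial move has $U\in[1/4,3/4]$, and the cell move has $U\le1/5$;
3. the closed ball of radius $4^{-k}R/2$ around $y^*$ lies in one cell.

The grid is independent of $y^*$. Given everything else, requirement 3 thus fails with probability at most $m\cdot4^{-k}R\cdot R\sqrt m\le1/2$. Under Condition 2, Lemma 3 shows that certification has probability at least $0.9\cdot\frac1{10}\cdot\frac12>\frac1{25}$.

**A certified sweep is constant.** For an inward radial proposal,
$$c\ge2^{-m}e^{3|y|^2/8}\ge e^{R^2/16},$$
and for an outward one $c\le e^{-R^2/16}$. The error in (7) is at most $R^2/64$. So all inward proposals are accepted and all outward proposals are rejected. Every point now has $|y|\le R/2$, and $0$ has not moved.

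By Proposition 3, after the rotations every point has $|y|\le R/4$ and lies within $4^{-k}R/2$ of $y^*$. All points therefore receive the same cell proposal $y'$. It satisfies $|y'-y|\le1/R$ and $|y'|\le R/2$, so $\log c\ge-\frac12-\log2$. By (7),
$$\log\frac A{1-A}\ge-\tfrac12-\log2-\tfrac1{32}>-\log4 .$$
Thus $A>1/5$, and every point moves to $y'$. ∎

### A.5 Proof of Theorem 1

**The law of $Y$.** Fix $\hat\mu$, and let $p_0$ be the probability that a sweep is certified. If $p_0=0$ the attempt fails, so suppose $p_0>0$. The kernel of a sweep is $p_0\psi+Q$. Here $\psi$ is the law of the value of a certified sweep, and $Q$ is the kernel restricted to uncertified sweeps, which has mass $1-p_0$. Invariance gives $\gamma_\beta=p_0\psi+\gamma_\beta Q$, and hence
$$\gamma_\beta=p_0\sum_{j\ge0}\psi Q^j .$$
Since $\Pr(M=j)\binom{j+3}3=2/3$, steps 2 and 3 of Algorithm 1 produce the sub-probability measure
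$$\sum_{j\ge0}\Pr(M=j)\binom{j+3}3\,p_0^3\,\psi Q^j=\tfrac23\,p_0^2\,\gamma_\beta .$$
After step 4, the sub-probability density of $Y$ is therefore
$$c_1\,\mathbf 1_E(y)\prod_j\phi(y_j-\beta_j),\qquad E=\Big\{y:\sum_j\max(y_j^2,1)\le R^2/4\Big\},\tag{8}$$
for a constant $c_1\ge p_0^2/3$.

**Exactness.** The weight with which coordinate $j$ receives the sign $b$ is
$$I_j(b)=p(\hat\mu_j,b)\int_0^1\phi(bx-\beta_j)\,e^{(x^2-1)/2}\,dx=p(\hat\mu_j,b)\,e^{-1/2}\phi(\beta_j)\int_0^1e^{b\beta_jx}\,dx .$$
It follows that
$$I_j(1)/I_j(-1)=e^{\hat\mu_j}e^{\beta_j}=e^{\mu_j}.$$
A coordinate in $(-1,1)$ contributes exactly $1$ to the sum defining $E$, whatever its value. So, by (8), the probability of returning a set $S$ with signs $(b_j)_{j\in S}$ is
$$\omega(S)\prod_{j\in S}p(\mu_j,b_j),$$
where $\omega(S)$ does not depend on the signs. Averaging over $\hat\mu$ preserves this form.

The schedule of Algorithm 2 depends only on which sets have been returned, and each attempt uses fresh draws. Conditionally on the whole sequence of returned sets, the signs therefore have law $q_\mu$. Almost sure termination follows from the next two steps.

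**Success under Condition 2.** At least $(1-\varepsilon)m$ coordinates have $|\beta_j|\le1$. For each of them,
$$I_j(1)+I_j(-1)\ge e^{-1/2}\phi(1)(1-e^{-1})>1/11 .$$
Suppose step 5 is applied to $Y\sim\mathcal N(\beta,I_m)$. The fraction of signs set has mean at least $1/12$, so it is at least $1/24$ with probability at least $1/24$. Markov's inequality gives $\Pr(Y\notin E)\le3/2500$. By (8) and Proposition 4, the attempt succeeds with probability at least
$$\frac1{3\cdot25^2}\Big(\frac1{24}-\frac3{2500}\Big)>2\cdot10^{-5}.$$

**Reaching Condition 2.** Let $\rho\ge\rho^*:=5(\lambda+D\sqrt m)/\varepsilon$. If $\rho\ge1$, then $\mathbb E|\beta|^2\le2\min(m\lambda,D^2)/\rho$. If $\rho<1$, then $|\beta|\le D\le\varepsilon\rho/5$. In both cases
$$\mathbb E|\beta|^2\le\tfrac25\,\varepsilon\min(m,\rho).$$
With probability at least $1/2$ we thus have $|\beta|^2\le\frac45\varepsilon\min(m,\rho)$. On this event $\|\rho\,\mathbb E[aa^\top]\|\le(\lambda+|\beta|^2)/\rho\le\varepsilon$, so Condition 2 holds. Every attempt at a level $\rho\ge\rho^*$ therefore succeeds with probability at least $c_0=10^{-5}$.

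**Cost.** Since $\mathbb E[M+3]=4$, an attempt at level $\rho$ uses at most
$$\rho+8(k+2)\rho=O(\rho\log(2m))$$
draws on average. Whether an attempt is made depends only on earlier attempts. The levels below $\rho^*$ sum to $O(\rho^*)$. The expected sum of the later levels that are tried is at most
$$(1+c_0)\rho^*\sum_{j\ge0}\big((1+c_0)(1-c_0)\big)^j=O(\rho^*).$$
One pass of the loop in Algorithm 2 thus costs $O((\lambda+D\sqrt m)\log(2m))$ draws on average.

After $j$ passes, $m\le(23/24)^jd$. There are therefore $O(\log(2d))$ passes, and the values of $\sqrt m$ sum to $O(\sqrt d)$. Summing over the passes gives the stated bound. ∎
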